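# A Logarithmic Speed Limit for Mirrored Stein Flows with Beta Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast Mirrored Stein Variational Gradient Descent (MSVGD) can converge with infinitely many particles and in continuous time. We use the entropic mirror map and a fixed translation-invariant analytic kernel, such as the inverse multiquadric (IMQ) or Gaussian kernel. Let the target be $\mathrm{Beta}(\alpha_1,\alpha_2)$, and let $\nu>2$ satisfy $\nu\ge\max_i\alpha_i$. From *every* other Beta initialization, we prove that the Kullback–Leibler (KL) divergence is not $o((\log t)^{-2\nu})$ and that the Wasserstein error is not $o((\log t)^{-2\nu-2})$.

The KL exponent is optimal for the IMQ kernel when $\nu=\max_i\alpha_i>2$ and $\min_i\alpha_i\ge 1/2$. In that case, a small change $\delta$ in the largest parameter gives an initialization whose KL divergence has exact order $\delta^2\log^{-2\nu}(2+t)$ at all times. Both results concern the nonlinear flow. For Dirichlet targets in any dimension, we prove a weaker logarithmic lower bound, on the relative error of infinitesimally perturbed initializations.

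## 1 Introduction

Sampling from a distribution on the simplex is a routine step in Bayesian inference, and one on which Stein variational gradient descent (SVGD; Liu & Wang, 2016) can fail by moving particles out of the support. Shi et al. (2022) repaired this by updating the particles in the dual space of a mirror map. They proved that infinite-particle MSVGD decreases the KL divergence to the target. They also showed (App. H) that convergence is exponential if a mirrored Stein log-Sobolev inequality holds. The actual rate was left open. Dirichlet targets look like the most favorable case, because the underlying Wright–Fisher diffusion has a spectral gap.

In this work, we show that no rate faster than a power of $1/\log t$ is possible when one Beta distribution is transported to another with an analytic kernel. The obstruction is the same feature that keeps particles in the domain. A bounded dual velocity changes the distance to the boundary by a bounded factor, so it cannot change the exponent with which the density vanishes or blows up there. It can only confine the error to a thinner layer. By time $t$, an analytic kernel resolves polynomials of degree about $\log t$. These resolve a boundary layer of width $(\log t)^{-2}$, which has target mass of order $(\log t)^{-2\alpha_i}$.

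In Sec. 3 we state a global lower bound (Thm. 1) and show that it is attained (Thm. 2). We also show that it disappears for small smooth perturbations with the correct exponents (Thm. 3), and we give a weaker bound in all dimensions (Thm. 4). Sec. 4 explains the main estimate, and Sec. 5 discusses limitations.

**Related work.** Sun & Richtárik (2022) and Sharrock et al. (2023) further analyze MSVGD. As for SVGD (Korba et al., 2020; Liu et al., 2026), the general guarantees bound an averaged Stein discrepancy, and exponential KL rates assume a Stein log-Sobolev inequality. Duncan et al. (2023) showed that such inequalities fail for broad classes of smooth kernels. This excludes a uniform exponential rate but does not give the rate of any particular trajectory. Carrillo et al. (2024) establish the inequality for certain non-smooth kernels.

The closest work is by Chizat et al. (2026), who prove local polynomial rates for SVGD with Riesz kernels on the torus. They argue sharpness over a Sobolev ball through the linearized equation, and they remark that Gaussian-like kernels should be very slow. We borrow their strategy of propagating regularity through the time integral of the velocity. In our setting that integral diverges, and our main lower bound does not assume a start near the target. Lin & Rigollet (2026) construct a nonlinear solution with a two-sided polynomial rate for a related interaction flow.

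Logarithmic rates are classical for exponentially ill-posed *linear* problems (Hohage, 2000), and our iteration over scales is in the spirit of Bricmont et al. (1994). To our knowledge, Thm. 2 is the first exact rate for a nonlinear Stein variational flow with an analytic kernel of infinite rank.

## 2 Background: Mirrored Stein Flows on the Simplex

Let $\Theta=\{\theta\in\mathbb R_+^d:\sum_i\theta_i\le1\}$ and $\theta_{d+1}=1-\sum_{i\le d}\theta_i$. Let $p=\mathrm{Dir}(\alpha)$ with $\alpha\in(0,\infty)^{d+1}$ and $|\alpha|=\sum_i\alpha_i$. We write $q[f]=\int f\,dq$.

The negative entropy has inverse Hessian $A(\theta)=\mathrm{diag}(\theta)-\theta\theta^\top$. The mirrored Stein operator of Shi et al. (2022) and its integration by parts formula are
$$
\mathcal Mg=\frac{\nabla\cdot(pAg)}{p}=\sum_{i\le d}(\alpha_i-|\alpha|\theta_i)g_i+\mathrm{Tr}(A\nabla g),\qquad p[f\,\mathcal Mg]=-p[\nabla f\cdot Ag].\tag{1}
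$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $kI$ on $\Theta$. The *MSVGD flow* started from $q_0$ is
$$
\dot\theta_t=A(\theta_t)g_t(\theta_t),\qquad \theta_t\sim q_t,\qquad \langle g_t,\phi\rangle_{\mathcal H}=q_t[\mathcal M\phi]\quad\text{for all }\phi\in\mathcal H.\tag{2}
$$
For smooth $k$, the velocity is smooth in $\theta$, Lipschitz in $q_t$ for the Wasserstein distance $W_1$, and tangent to the faces of $\Theta$. Hence (2) has a unique global solution, given by smooth diffeomorphisms of $\Theta$. When the KL divergence is finite, the change of variables formula shows that $h_t=\log(q_t/p)$ satisfies
$$
\tfrac{d}{dt}\,h_t(\theta_t)=-\mathcal Mg_t(\theta_t),\qquad \tfrac d{dt}\mathrm{KL}(q_t\|p)=-\|g_t\|_{\mathcal H}^2.\tag{3}
$$

We consider kernels $k(\theta,\theta')=\int e^{i\omega\cdot(\theta-\theta')}\hat k(\omega)\,d\omega$ with $\hat k\ge0$ even. We use two conditions.

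- **(A1)** $\int e^{a|\omega|}\hat k(\omega)\,d\omega<\infty$ for some $a>0$.
- **(A2)** $\hat k(\omega)\ge c\,e^{-a'|\omega|}$ for some $c,a'>0$.

**Example 1 (IMQ and Gaussian kernels).** The simplex experiments of Shi et al. (2022) use the IMQ kernel $(1+|\theta-\theta'|^2/b^2)^{-1/2}$. It is the characteristic function of $\xi_0\xi/b$ for independent standard normals $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^d$, so it satisfies (A1). For $d=1$ its spectral density is the Bessel function $\frac b\pi K_0(b|\omega|)$, so it also satisfies (A2). Gaussian kernels satisfy (A1).

## 3 Limits on Convergence

### 3.1 A lower bound for every mismatched initialization

Let $d=1$, so that $p=\mathrm{Beta}(\alpha_1,\alpha_2)$, $\theta_1=\theta$, and $\theta_2=1-\theta$.

**Definition 1 (Mismatched initialization).** A law $q_0$ on $[0,1]$ is *mismatched* if, for some $i\in\{1,2\}$ and as $v\downarrow0$, one of the following holds:

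- $q_0(\theta_i\le v)=O(v^{\alpha'})$ for some $\alpha'>\alpha_i$;
- $q_0(\theta_i\le v)=\Omega(v^{\alpha'})$ for some $0<\alpha'<\alpha_i$.

Our first result, proved in App. A.3, requires no smoothness of $q_0$ and no closeness to $p$.

**Theorem 1 (Mismatched exponents force logarithmic error).** *Let $d=1$, assume (A1), and let $q_0$ be mismatched. For every $\nu>2$ with $\nu\ge\max(\alpha_1,\alpha_2)$,*
$$
\limsup_{t\to\infty}\,(\log t)^{2\nu}\,\mathrm{KL}(q_t\|p)>0\qquad\text{and}\qquad\limsup_{t\to\infty}\,(\log t)^{2\nu+2}\,W_1(q_t,p)>0.
$$

**Remark.** Every Beta law other than $p$ is mismatched. So is every Gaussian law in the dual coordinate, and every law supported in a compact subset of $(0,1)$. None of these initializations converges at a polynomial rate, for any bandwidth.

### 3.2 The exact rate

The next two results are proved in App. A.4. The first shows that the KL exponent in Thm. 1 cannot be improved when $\max_i\alpha_i>2$ and $\min_i\alpha_i\ge1/2$.

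**Theorem 2 (Exact rate near the target).** *Let $d=1$ and assume (A1) and (A2). Suppose that $\min(\alpha_1,\alpha_2)\ge1/2$ and $\nu=\max(\alpha_1,\alpha_2)>2$. There are $\delta_*,c,C>0$, depending only on $p$ and $k$, with the following property. Let $q_0=\mathrm{Beta}(\alpha_1+\delta_1,\alpha_2+\delta_2)$, where $\delta=|\delta_1|+|\delta_2|\le\delta_*$ and $\delta_i=0$ if $\alpha_i<\nu$. Then*
$$
\frac{c\,\delta^2}{\log^{2\nu}(2+t)}\;\le\;\mathrm{KL}(q_t\|p)\;\le\;\frac{C\,\delta^2}{\log^{2\nu}(2+t)}\qquad\text{for all }t\ge0.
$$

For example, take the IMQ kernel and $p=\mathrm{Beta}(3,3)$. Every other sufficiently close Beta initialization has $\mathrm{KL}(q_t\|p)\asymp(\log t)^{-6}$.

The second result confirms that the boundary exponents cause this rate.

**Theorem 3 (Matched exponents are faster).** *Let $d=1$, assume (A1) and (A2), and suppose that $\min(\alpha_1,\alpha_2)\ge1/2$. For every $s\ge1$ there are an integer $r$ and constants $\delta_*,C>0$ with the following property. If $\log(q_0/p)\in C^\infty[0,1]$ has $C^r$ norm at most $\delta_*$, then $\mathrm{KL}(q_t\|p)\le C\log^{-2s}(2+t)$ for all $t\ge0$.*

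### 3.3 Simplices of any dimension

For general $d$, we bound the fraction of the initial error that the flow can be guaranteed to remove. The proof is in App. A.5.

**Theorem 4 (Relative error for Dirichlet targets).** *Let $d\ge1$, assume (A1), and fix $i\le d+1$. Let $q_t^\delta$ be the flow started from $\mathrm{Dir}(\alpha+\delta e_i)$. There is $c>0$ such that*
$$
\liminf_{\delta\to0}\frac{\mathrm{KL}(q_t^\delta\|p)}{\mathrm{KL}(q_0^\delta\|p)}\ge\frac{c}{\log^{2\alpha_i}(2+t)}\qquad\text{for all }t\ge0.
$$

**Remark.** The sparse Dirichlet benchmark of Shi et al. (2022) has $\min_i\alpha_i=0.1$. Suppose a guarantee $\mathrm{KL}(q_t\|p)\le f(t)\,\mathrm{KL}(q_0\|p)$ holds for that target and all nearby Dirichlet initializations. Then $f(t)\ge c\log^{-1/5}(2+t)$.

## 4 Controlling the Flow over Long Windows

The dissipation identity (3) alone allows a particle to travel a dual distance of order $\sqrt{T\cdot\mathrm{KL}}$ in time $T$. This says nothing when the KL divergence decays logarithmically. Our main estimate, Prop. 5, replaces $\sqrt T$ by the optimal power of $\log T$. For $d=1$ and $N\ge 1$, it gives
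$$
\int_\tau^{\tau+e^N}\|g_t\|_\infty\,dt\le CN^\nu\sqrt{\mathrm{KL}(q_\tau\|p)}
$$
whenever the right side is small.

If convergence were faster than Thm. 1 allows, each particle would therefore move a dual distance $o(\log\log t)$ by time $t$. That is too little to hide the mismatch.

At the true rate, the right side has constant order in every window. So Thm. 2 cannot afford to lose even a factor $\log N$. We avoid any loss by integrating the velocity in time at each fixed point, and only then taking a norm in space. The spatial integral is dominated by the boundary layer when $\nu>2$, which is the source of that condition.

## 5 Discussion

With a fixed analytic kernel, the descent guarantee for the MSVGD flow cannot be upgraded to a polynomial rate in KL or $W_1$, even between two Beta laws. In the setting of Thm. 2, the exponent of the logarithm depends on the target's boundary behavior and not on the bandwidth.

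The results have three limitations.

1. Thms. 1–3 are one-dimensional. Their proofs recover $g$ from $\mathcal Mg$, which is impossible when $d\ge2$.
2. Thm. 1 holds along a sequence of times, and Thm. 2 is local. We do not determine the exact rate when $\max_i\alpha_i\le2$, when $\min_i\alpha_i<1/2$, or when the smaller parameter is perturbed.
3. We treat a fixed kernel acting on $\theta$, in continuous time. Adaptive bandwidths, adaptive step sizes, and the adaptive kernel of Stein Variational Mirror Descent are not covered.

Our bounds concern rates and do not conflict with good accuracy after a moderate number of steps. Thm. 3 suggests choosing the initialization to share the target's boundary exponents, which can often be read from the unnormalized density.

## References

- J. Bricmont, A. Kupiainen, G. Lin. Renormalization group and asymptotics of solutions of nonlinear parabolic equations. *Comm. Pure Appl. Math.*, 1994.
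- J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. Preprint, 2024.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
- A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 2023.
- T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, 2000.
- A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.
- Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
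- Q. Liu, D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
- Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.
- G. Mastroianni, V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, 2000.
- L. Sharrock, L. Mackey, C. Nemeth. Learning rate free sampling in constrained domains. arXiv:2305.14943, 2023.
- J. Shi, C. Liu, L. Mackey. Sampling with mirrored Stein operators. *ICLR*, 2022.
- L. Sun, P. Richtárik. A note on the convergence of mirrored Stein variational gradient descent under $(L_0,L_1)$-smoothness condition. arXiv:2206.09709, 2022.
- G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

## A Proofs

### A.1 Notation

In Apps. A.1–A.4 we take $d=1$, so $A=\theta(1-\theta)$, and we assume (A1). Fix $\nu>2$ with $\nu\ge\max_i\alpha_i$, and fix an integer $r\ge2$. Unless stated otherwise, the constants $c,C>0$ depend only on $p,k,\nu,r$.

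We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$. Primes and $C^j$ norms refer to the variable $\theta$. The space of polynomials of degree at most $n$ is $\mathcal P_n$. Lems. 6–10 are in App. B.

**Jacobi polynomials.** The orthonormal polynomials $Q_j$ of $p$ satisfy $\mathcal MQ_j'=-\lambda_jQ_j$ with $\lambda_j=j(j+|\alpha|-1)$ (Szegő, 1975, Ch. 4). By (1), the functions $Q_j'/\sqrt{\lambda_j}$, $j\ge1$, are the orthonormal polynomials of the measure $A\,dp$.

**Angle coordinate.** Put $\theta=\sin^2(x/2)$ with $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $\partial=d/dx$. Functions of $\theta$ become even functions of $x$, and $\mathcal P_n$ becomes the even trigonometric polynomials of degree at most $n$. Moreover $\sqrt A=\frac12|\sin x|$ and
$$
Ag_t\,\tfrac{d}{d\theta}=V_t\,\partial,\qquad V_t=\tfrac12\,g_t\sin x.
$$
For real $N\ge1$ define
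$$
w_N(x)=c_\alpha\big(\sin^2\tfrac x2+N^{-2}\big)^{\alpha_1-1/2}\big(\cos^2\tfrac x2+N^{-2}\big)^{\alpha_2-1/2},\qquad \|f\|_{w_N}^2=\int_{\mathbb T}f^2w_N.
$$
Here $c_\alpha$ makes $w=w_\infty$ a probability density. Then $\|f\|=\|f\|_w$ for even $f$, and we use the same notation for all $f$. Directly from the definition,
$$
w_N(x+y)\le C(1+N|y|)^Cw_N(x),\qquad|\partial w_N|\le CNw_N,\qquad w_N(x)\ge c\,(|\sin x|+N^{-1})^{2\nu-1}.\tag{4}
$$

**Truncation.** Given $N$, let $m=\lceil C_0N\rceil$. Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto $\mathcal P_m$. Let $\tilde\Pi$ be the orthogonal projection of $L^2(A\,dp)$ onto $\mathcal P_{m-1}$. By (1), $\Pi\mathcal M=\mathcal M\tilde\Pi$.

By Lem. 7, the coefficient of $g\in\mathcal H$ on $Q_j'/\sqrt{\lambda_j}$ has size at most $Ce^{-cj}\|g\|_{\mathcal H}$. By Lem. 8 and Markov's inequality, $\|Q_j\|_{C^{r+2}}\le Cj^C$. We can therefore fix $C_0\ge1$ so that, for all $N\ge1$,
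$$
\|g-\tilde\Pi g\|_{C^{r+1}}+\|(I-\Pi)\mathcal Mg\|_{C^r}\le Ce^{-3N}\|g\|_{\mathcal H}.\tag{5}
$$
Finally, set
$$
S=\Pi\mathcal M:\mathcal H\to\mathcal P_m,\qquad B=SS^*,\qquad P_t=\tilde\Pi g_t,\qquad U_t=\sum_{j=1}^mq_t[Q_j]\,Q_j.
$$
Then $\|S\|\le C$, $B$ is positive semidefinite, and $\langle U_t,Z\rangle=(q_t-p)[Z]$ for all $Z\in\mathcal P_m$.

### A.2 The total velocity over a window

Let $J=[\tau,\tau+e^N]$. Consider the hypothesis that, for all $t\in J$,
$$
|(q_t-p)[f]|\le\varepsilon\|f\|_{C^1}\ \ \text{for } f\in C^1,\qquad|(q_t-p)[R]|\le\varepsilon\|R\|\ \ \text{for } R\in\mathcal P_{2m}.\tag{6}
$$
There are two ways to verify it.

- If $\mathrm{KL}(q_\tau\|p)\le N^{-2\nu}$, then (6) holds with $\varepsilon=C\sqrt{\mathrm{KL}(q_\tau\|p)}$, by (3) and Lems. 6 and 8.
- It always holds with $\varepsilon=CN^{\nu+2}\sup_{t\in J}W_1(q_t,p)$, by Lem. 8 and Markov's inequality.

**Proposition 5 (Total velocity over a window).** *There is $c>0$ such that the following holds. Assume (6) with $N^\nu\varepsilon\le c$, and put $\gamma_t=N\|\sqrt AP_t\|_\infty+e^{-2N}\varepsilon$. Then, for $t\in J$ and $0\le j\le r$,*

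1. *$\|\partial^jg_t\|_\infty+N\|\partial^jV_t\|_\infty\le CN^j\gamma_t$;*
2. *$\int_J\gamma_\sigma\,d\sigma\le CN^\nu\varepsilon$;*
3. *$\|U_t-e^{-(t-\tau)B}U_\tau\|\le C(N^\nu\varepsilon+e^{-N})\,\varepsilon$;*
4. *$\big\|\int_\tau^t\mathcal MP_\sigma\,d\sigma\big\|\le C\varepsilon$.*

**Proof.** By (2) and (6), $\|g_t\|_{\mathcal H}\le C\varepsilon$ and $\|U_t\|\le\varepsilon$. Part 1 follows from the Bernstein and Schur inequalities for $P_t$, and from (5) for $g_t-P_t$. Let $\Gamma=\int_J\gamma_t\,dt$, which is finite.

*A perturbed linear equation.* For $Z\in\mathcal P_m$, (1) and (2) give
$$
\tfrac d{dt}\langle U_t,Z\rangle=q_t[Ag_tZ']=-\langle\mathcal MP_t,Z\rangle+(q_t-p)[AP_tZ']+(q_t-p)[A(g_t-P_t)Z'].
$$
We have $AP_tZ'\in\mathcal P_{2m}$ and $\|\sqrt AZ'\|\le\sqrt{\lambda_m}\|Z\|$. So the middle term has size at most $C\varepsilon\gamma_t\|Z\|$. Since $\|Z\|_{C^2}\le CN^C\|Z\|$, the last term has size at most $C\varepsilon e^{-2N}\|Z\|$ by (5). Hence
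$$
\|\dot U_t+\mathcal MP_t\|\le C\varepsilon(\gamma_t+e^{-2N}).\tag{7}
$$
Next, for $\phi\in\mathcal H$,
$$
\langle g_t,\phi\rangle_{\mathcal H}=\langle U_t,S\phi\rangle+(q_t-p)[(I-\Pi)\mathcal M\phi].
$$
By (5), $\|g_t-S^*U_t\|_{\mathcal H}\le C\varepsilon e^{-2N}$. Applying $S$ and using (7), we get
$$
\|\mathcal MP_t-BU_t\|\le C\varepsilon e^{-2N},\qquad\int_J\|\dot U_t+BU_t\|\,dt\le C\varepsilon(\Gamma+e^{-N}).\tag{8}
$$

*Integration in time.* Expand $Z,U\in\mathcal P_m$ in an orthonormal eigenbasis of $B$, with eigenvalues $\mu_i\ge0$. Then
$$
\int_0^\infty|\langle Z,Be^{-tB}U\rangle|\,dt\le\sum_i|Z_i||U_i|\int_0^\infty\mu_ie^{-t\mu_i}\,dt\le\|Z\|\,\|U\|.
$$
Combining this with Duhamel's formula, Fubini's theorem and (8) gives
$$
\int_J|\langle Z,\mathcal MP_t\rangle|\,dt\le C\varepsilon(1+\Gamma)\|Z\|\qquad\text{for all }Z\in\mathcal P_m.\tag{9}
$$

*Integration in space.* Since $\mathcal MQ_j'=-\lambda_jQ_j$, the value of $\frac12P_t\sin x$ at $x$ is $\langle Z_x,\mathcal MP_t\rangle$, where
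$$
Z_x=-\sum_{j=1}^m\lambda_j^{-1}\,\partial Q_j(x)\,Q_j.
$$
The trigonometric polynomials $\partial Q_j/\sqrt{\lambda_j}$ are orthonormal for $w$. Lem. 8 therefore gives $\sum_{j=1}^n\lambda_j^{-1}(\partial Q_j(x))^2\le Cn/w_n(x)$. Group the indices $j$ dyadically, and use (4) and $\lambda_j\ge cj^2$:
$$
\|Z_x\|^2\le C\sum_{n=2^l\le2m}n^{-1}(|\sin x|+n^{-1})^{1-2\nu}\le C(|\sin x|+N^{-1})^{2-2\nu}.
$$
For the last step, bound the summand by $n^{2\nu-2}$ when $n\le1/|\sin x|$ and by $n^{-1}|\sin x|^{1-2\nu}$ otherwise. Both sums are geometric. Because $\nu>2$, it follows that $\int_{\mathbb T}\|Z_x\|\,dx\le CN^{\nu-2}$.

Nikolskii's inequality for the trigonometric polynomial $\frac12P_t\sin x$, followed by (9), now yields
$$
\Gamma\le\varepsilon+CN^2\int_{\mathbb T}\int_J|\langle Z_x,\mathcal MP_t\rangle|\,dt\,dx\le CN^\nu\varepsilon\,(1+\Gamma).
$$
When $N^\nu\varepsilon$ is small, this proves part 2. Part 3 then follows from (8) and Duhamel's formula. Part 4 follows by integrating (7). ∎

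### A.3 Proof of Thm. 1: Mismatched exponents force logarithmic error

Here the constants may also depend on $q_0$. Suppose that one of the two limits superior is zero.

Take $N=2^l$ and $\tau=e^{N/2}$. As $l\to\infty$, (6) holds with $\varepsilon=o(N^{-\nu})$. By Prop. 5, the integral of $\|g_t\|_\infty$ over $[e^{2^{l-1}},e^{2^l}]$ tends to zero. Summing over $l$ gives
$$
D(t):=\int_0^t\|g_\sigma\|_\infty\,d\sigma=o(\log\log t).
$$

By symmetry, assume that the mismatch is at $\theta=0$. Let $G_t$ and $G$ be the distribution functions of $q_t$ and $p$, so that $G(v)\asymp v^{\alpha_1}$ on $[0,1]$. Since $|\dot\theta_t|\le\|g_t\|_\infty\theta_t$,
$$
G_0(e^{-D(t)}v)\le G_t(v)\le G_0(e^{D(t)}v).
$$
In the first case of Def. 1, this gives $G_t(v)\le Ce^{\alpha'D(t)}v^{\alpha'}$ with $\alpha'>\alpha_1$. In the second, it gives $G_t(v)\ge ce^{-\alpha'D(t)}v^{\alpha'}$ with $\alpha'<\alpha_1$. In both cases $|G_t(v)-G(v)|\ge G(v)/2$ for all $v\le ce^{-CD(t)}$.

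By Pinsker's inequality,
$$
\sqrt{\mathrm{KL}(q_t\|p)}\ge W_1(q_t,p)=\int_0^1|G_t-G|\ge ce^{-CD(t)}=(\log t)^{-o(1)}.
$$
So both limits superior are infinite, which is a contradiction. ∎

### A.4 Proofs of Thms. 2 and 3: Rates near the target

We prove the two theorems together. For Thm. 2 set $s=1$. For Thm. 3 set $\delta_1=\delta_2=0$ and $\nu=\max(\alpha_1,\alpha_2,3)$. In both cases take $r=\lceil2\nu+2s+2\rceil$ and assume $\delta\le1$.

Since $\alpha_i\ge1/2$, we have $w\le w_{N'}\le w_N$ whenever $N'\ge N$. Define
$$
[f]_N=N^\nu\sum_{j=0}^rN^{-j}\|\partial^jf\|_{w_N},\qquad u_t=q_t/p-1=e^{h_t}-1.
$$

**Step 1: Separating the boundary layer.** Fix a smooth function $\ell$ on $(0,\infty)$ with $\ell(v)=\log v$ for $v\le1/4$ and $\ell(v)=0$ for $v\ge1/2$. At scale $N$, write
$$
h_t=\ell_N+\rho_t,\qquad\ell_N(\theta)=\delta_1\,\ell(N^2\theta)+\delta_2\,\ell(N^2(1-\theta)).
$$
By (3),
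$$
\dot\rho_t+V_t\,\partial\rho_t=-\mathcal Mg_t-g_tA\ell_N'.\tag{10}
$$
The functions $\rho_0$ and $A\ell_N'$ are smooth on $[0,1]$. Integrating along trajectories shows that $\rho_t$ is smooth on $[0,1]$ as well.

At each perturbed endpoint the parameter equals $\nu$. So the support of $\ell_N$ has $w_N$-measure at most $CN^{-2\nu}$. For $L\ge1$, the functions $v\ell'(v)$ and $\ell(v)-\ell(L^2v)$ are smooth and constant near $0$. Rescaling by $v=N^2\theta_i$ gives
$$
\big\|\,|\ell_N|^je^{|\ell_N|}\big\|\le C\delta^jN^{-\nu}\ \ (j=1,2),\qquad[A\ell_N']_N\le C\delta,\qquad[\ell_N-\ell_{LN}]_{LN}\le C_L\delta.\tag{11}
$$
The integral in the first bound converges because $2\delta\le2<\nu$.

Suppose that $\delta+[\rho_t]_N\le y\le1$. Then $\|\rho_t\|_\infty\le Cy$ by Lem. 9, and so $|u_t-h_t|\le C(\ell_N^2+\rho_t^2)e^{|\ell_N|}$. Using (11) and $e^{|\ell_N|}\le1+|\ell_N|e^{|\ell_N|}$, we obtain
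$$
\|h_t\|\le CyN^{-\nu},\qquad\|u_t-h_t\|\le Cy^2N^{-\nu},\qquad\mathrm{KL}(q_t\|p)\le\|u_t\|^2\le Cy^2N^{-2\nu}.\tag{12}
$$

**Step 2: Regularity over one window.** Define
$$
X_N(t)=N^\nu\|h_t\|,\qquad Y_N(t)=N^{\nu-r}\|\partial^r(h_t-\ell_N)\|_{w_N},\qquad z=X_N(\tau)+Y_N(\tau)+\delta.
$$
Assume that $z$ is at most a sufficiently small constant. We claim that
$$
[\rho_t]_N\le Cz\qquad\text{for all }t\in J=[\tau,\tau+e^N].\tag{13}
$$
At $t=\tau$ this follows from Lem. 9 and (11). By (12), Prop. 5 then applies with $\varepsilon=CzN^{-\nu}$, and so $\int_J\gamma_t\,dt\le Cz$.

Let $F_t=\int_\tau^t\mathcal MP_\sigma\,d\sigma\in\mathcal P_m$. Part 4 of Prop. 5 and Lem. 8 give $[F_t]_N+N^{-1}[\partial F_t]_N\le Cz$. By (10), the function $\zeta_t=\rho_t+F_t$ solves
$$
\dot\zeta_t+V_t\,\partial\zeta_t=\Xi_t,\qquad\Xi_t=V_t\,\partial F_t-g_tA\ell_N'-(I-\Pi)\mathcal Mg_t.
$$
The Leibniz rule, part 1 of Prop. 5, (5) and (11) give $[\Xi_t]_N\le Cz(\gamma_t+e^{-2N})$.

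Differentiate the equation $j\le r$ times in $x$, multiply by $w_N\partial^j\zeta_t$, and integrate over $\mathbb T$. After integration by parts, the transport term is controlled by $|\partial(V_tw_N)|\le C\gamma_tw_N$. The commutator terms satisfy
$$
N^{-j}\|\partial^iV_t\,\partial^{j+1-i}\zeta_t\|_{w_N}\le C\gamma_tN^{-(j+1-i)}\|\partial^{j+1-i}\zeta_t\|_{w_N},\qquad1\le i\le j.
$$
Hence $\frac d{dt}[\zeta_t]_N\le C\gamma_t[\zeta_t]_N+[\Xi_t]_N$ for almost every $t$. Gronwall's inequality gives $[\zeta_t]_N\le Cz$, which proves (13).

The equation for $\zeta_t$ now also gives $\|\dot\zeta_t\|\le Cz(\gamma_t+e^{-2N})N^{-\nu}$. Therefore
$$
\|h_t-h_\tau+F_t\|=\|\zeta_t-\zeta_\tau\|\le C(z+e^{-N})\,zN^{-\nu}.\tag{14}
$$

**Step 3: Dissipation over one window.** Let $t=\tau+e^N$. Take $\kappa$ and $c_1\le 1$ from Lem. 10, and put $E=(z+e^{-c_1N})zN^{-\nu}$.

Note that $\Pi u_t=U_t$ and $F_t\in\mathcal P_m$. By (12), (14) and part 3 of Prop. 5,
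$$
\|(I-\Pi)(u_t-u_\tau)\|\le CE,\qquad\|\Pi u_t-e^{-e^NB}\Pi u_\tau\|\le CE.
$$
Let $Z$ be the orthogonal projection of $u_\tau$ onto $\mathcal P_{\kappa N}$. It has mean zero, so Lem. 10 gives $\|e^{-e^NB}Z\|\le CE$. Consequently $\|u_t\|\le2\|u_\tau-Z\|+CE$.

By (11), (12) and Lem. 9,
$$
\|u_\tau-Z\|\le\|u_\tau-h_\tau\|+\|\ell_N\|+\inf_{R\in\mathcal P_{\kappa N}}\|\rho_\tau-R\|\le CE+C\big(\delta+Y_N(\tau)\big)N^{-\nu}.
$$
Using (12) once more at time $t$, we conclude that
$$
X_N(\tau+e^N)\le C\big(Y_N(\tau)+\delta+(z+e^{-c_1N})z\big).\tag{15}
$$

**Step 4: Iteration.** Let $N_i=N_0L^i$, $t_0=0$, and $t_{i+1}=t_i+e^{N_i}$, with $L$ and $N_0$ to be chosen. Write $X_i=X_{N_i}(t_i)$, $Y_i=Y_{N_i}(t_i)$, and $z_i=X_i+Y_i+\delta$.

If $z_i$ is small enough for Step 2, then (15), (13), (11) and $w_{N_{i+1}}\le w_{N_i}$ give
$$
X_{i+1}\le C_1L^\nu\big(Y_i+\delta+(z_i+e^{-c_1N_0})z_i\big),\qquad Y_{i+1}\le C_1L^{\nu-r}z_i+C_L\delta.
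$$
The constant $C_1\ge1$ does not depend on $L$ or $N_0$. Put $H_i=X_i+L^{\nu+s+1}Y_i$, so that $z_i\le H_i+\delta$. Our choice of $r$ gives
$$
H_{i+1}\le\big(2C_1L^{-s-1}+C_1L^\nu(z_i+e^{-c_1N_0})\big)(H_i+\delta)+C_L'\delta.
$$

Fix $L=4C_1$. Then fix $N_0\ge1$ and $z_*>0$ so that Step 2 applies for $z\le z_*$ and $C_1L^\nu(z_*+e^{-c_1N_0})\le L^{-s}/2$. From now on, constants may depend on these choices. We have shown that
$$
z_i\le z_*\quad\Longrightarrow\quad H_{i+1}\le L^{-s}H_i+C\delta.
$$
In Thm. 2, $H_0\le C\delta$. In Thm. 3, $\delta=0$ and $H_0\le C\delta_*$. For small $\delta_*$, induction gives
$$
z_i\le L^{-si}H_0+C\delta\le z_*\qquad\text{for all }i.
$$
On $[t_i,t_{i+1}]$ we have $N_i\asymp\log(2+t)$, and (12) and (13) give $\mathrm{KL}(q_t\|p)\le Cz_i^2N_i^{-2\nu}$. This proves Thm. 3 and the upper bound in Thm. 2.

**Step 5: The lower bound in Thm. 2.** By symmetry, assume $|\delta_1|\ge\delta/2>0$. Let $t\in[t_i,t_{i+1}]$ and $N=N_i$. By (13) and Lem. 9, $\|\partial\rho_t\|_\infty\le CN\delta$.

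For $v_0\le1/4$, the range $\theta\le v_0N^{-2}$ corresponds to $|x|\le\pi\sqrt{v_0}/N$. Fix the constant $v_0$ so small that $\rho_t$ oscillates by at most $|\delta_1|/2$ on this range. There, $h_t=\delta_1\log(N^2\theta)+\rho_t$. Consider the intervals
$$
J_1=\big(0,\ \tfrac1{10}v_0N^{-2}\big],\qquad J_2=\big[\tfrac12v_0N^{-2},\ v_0N^{-2}\big].
$$
For $\theta\in J_1$ and $\theta'\in J_2$,
$$
|h_t(\theta)-h_t(\theta')|\ge(\log5-\tfrac12)|\delta_1|\ge|\delta_1|.
$$
So $|h_t|\ge|\delta_1|/2$ throughout at least one of the two intervals. Each has $p$-mass at least $cN^{-2\nu}$. Since the KL divergence dominates the squared Hellinger distance,
$$
\mathrm{KL}(q_t\|p)\ge p\big[(e^{h_t/2}-1)^2\big]\ge c\,\delta^2N^{-2\nu}.\qquad∎
$$

### A.5 Proof of Thm. 4: Relative error for Dirichlet targets

Under $p$, the coordinate $v=\theta_i$ has density $\bar p=\mathrm{Beta}(\alpha_i,|\alpha|-\alpha_i)$. The Jacobi polynomials
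$$
R_j=\frac1{j!\,\bar p}\,\frac{d^j}{dv^j}\big(\bar p\,v^j(1-v)^j\big)
$$
are orthogonal for $\bar p$ and satisfy $\|R_j\|^2\asymp1/j$ (Szegő, 1975, Sec. 4.3). Integrating by parts $j\ge1$ times gives
$$
\bar p[R_j\log v]=-j^{-1}\,\bar p[(1-v)^j],
$$
which has magnitude of order $j^{-1-\alpha_i}$.

For an integer $m\ge1$, let $Z$ be the orthogonal projection of $\log\theta_i$ onto the span of $R_j(\theta_i)$, $m<j\le2m$. Then $\|Z\|\ge cm^{-\alpha_i}$.

Given $\theta_i$, the other coordinates are $1-\theta_i$ times a vector independent of $\theta_i$. So conditional expectation given $\theta_i$ maps polynomials to polynomials without raising the degree. It follows that $Z$ is orthogonal to every polynomial on $\Theta$ of degree at most $m$.

By (3), $\mathrm{KL}(q_t^\delta\|p)\le\mathrm{KL}(q_0^\delta\|p)\le C\delta^2$. Pinsker's inequality then gives $\|q_t^\delta-p\|_{\mathrm{TV}}+\|g_t\|_{\mathcal H}\le C|\delta|$. Below, the constants in $O(\delta^2)$ may depend on $t$ and $m$. We have
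$$
q_0^\delta[Z]=\delta\|Z\|^2+O(\delta^2),\qquad\tfrac d{dt}q_t^\delta[Z]=q_t^\delta[\nabla Z\cdot Ag_t]=-p[Z\,\mathcal Mg_t]+O(\delta^2).
$$
By Lem. 7 and orthogonality, $|p[Z\,\mathcal Mg_t]|\le Ce^{-cm}|\delta|\,\|Z\|$. Integrating in time and applying Lem. 6,
$$
2\|Z\|\sqrt{\mathrm{KL}(q_t^\delta\|p)}\ge|\delta|\,\|Z\|\big(\|Z\|-Cte^{-cm}\big)-O(\delta^2).
$$
Take $m=\lceil C_2\log(2+t)\rceil$, with $C_2$ so large that $Cte^{-cm}\le\|Z\|/2$ for all $t\ge0$. Dividing by $|\delta|\,\|Z\|$ and letting $\delta\to0$ proves the claim. ∎

## B Lemmas

We use four classical inequalities (DeVore & Lorentz, 1993, Ch. 4). For a trigonometric polynomial $R$ of degree at most $n$, with $n\ge1$:

- Bernstein: $\|\partial R\|_\infty\le n\|R\|_\infty$.
- Nikolskii: $\|R\|_\infty\le Cn\int_{\mathbb T}|R|$.

For $P\in\mathcal P_{n-1}$ on $[0,1]$:

- Markov: $\|P'\|_\infty\le2n^2\|P\|_\infty$.
- Schur: $\|P\|_\infty\le2n\|\sqrt AP\|_\infty$.

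Lems. 6 and 7 hold in every dimension. The others are for $d=1$.

**Lemma 6.** *If $\mathrm{KL}(q\|p)\le\varepsilon^2$, then $|(q-p)[f]|\le2\varepsilon\|f\|+\varepsilon^2\|f\|_\infty$ for every bounded $f$.*

**Proof.** We have $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$ and $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(q\|p)$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *Assume (A1), and let $g\in\mathcal H$. Then $\|g\|_{C^j}\le C_j\|g\|_{\mathcal H}$ for every $j$. Moreover, for every $n$, both $g$ and $\mathcal Mg$ are within uniform distance $Ce^{-cn}\|g\|_{\mathcal H}$ on $\Theta$ of polynomials of degree at most $n$.*

**Proof.** We can write $g(\theta)=\int e^{i\omega\cdot\theta}\tilde g(\omega)\hat k(\omega)\,d\omega$ with $\int|\tilde g|^2\hat k=\|g\|_{\mathcal H}^2$. The first claim follows from Cauchy–Schwarz and (A1).

As a function of $\omega\cdot\theta/|\omega|\in[-1,1]$, the exponential is bounded by $e^{a|\omega|/4}$ on a fixed ellipse with foci $\pm1$. Its Chebyshev truncation at degree $n$ therefore has error at most $Ce^{a|\omega|/4}e^{-cn}$. Integrating this error against $(1+|\omega|)|\tilde g|\hat k$ proves the approximation claim for $g$ and $\nabla g$. The claim for $\mathcal Mg$ follows because $\mathcal M$ has polynomial coefficients. ∎

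**Lemma 8.** *Every trigonometric polynomial $R$ of degree at most $n$, with $n\ge1$, satisfies*
$$
\|R\|_{w_n}+n^{-1}\|\partial R\|\le C\|R\|,\qquad R(x)^2\le\frac{Cn}{w_n(x)}\|R\|^2,\qquad\|R\|_\infty\le Cn^\nu\|R\|.
$$
*In particular, $[R]_N\le CN^\nu\|R\|$ if $R$ has degree at most $m=\lceil C_0N\rceil$.*

**Proof.** Mastroianni & Totik (2000, Thms. 3.1 and 4.1) prove the following for any doubling weight $w$ on $\mathbb T$ and any such $R$. First, $\int R^2w\asymp\int R^2\bar w_n$, where $\bar w_n(x)=n\int_{x-1/n}^{x+1/n}w$. Second, $\int(\partial R)^2w\le Cn^2\int R^2w$. Our Jacobi weight is doubling and has $\bar w_n\asymp w_n$, which gives the first inequality.

By (4) and the Sobolev inequality on an interval of length $1/n$, every $f\in C^1(\mathbb T)$ satisfies
$$
f(x)^2\le\frac{Cn}{w_n(x)}\big(\|f\|_{w_n}^2+n^{-2}\|\partial f\|_{w_n}^2\big).\tag{16}
$$
This gives the second inequality. The third follows from $w_n\ge cn^{1-2\nu}$. The last claim uses $w_m\asymp w_N$. ∎

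**Lemma 9.** *Suppose that $\min_i\alpha_i\ge1/2$. For every $\rho\in C^\infty[0,1]$, $N\ge1$ and $\kappa>0$,*
$$
[\rho]_N\le CN^\nu\big(\|\rho\|+N^{-r}\|\partial^r\rho\|_{w_N}\big),\qquad\|\rho\|_\infty+N^{-1}\|\partial\rho\|_\infty\le C[\rho]_N,
$$
$$
\inf_{R\in\mathcal P_{\kappa N}}\|\rho-R\|\le C_\kappa N^{-r}\|\partial^r\rho\|_{w_N}.
$$

**Proof.** Cut $\mathbb T$ at the multiples of $\pi/\lceil N\rceil$. On each piece $w_N$ is comparable to a constant, and $w$ is comparable to the same constant on the middle third. On each piece, rescale the standard inequality
$$
\|f\|_{H^r(0,1)}\le C\big(\|f\|_{L^2(1/3,2/3)}+\|f^{(r)}\|_{L^2(0,1)}\big).
$$
Summing the weighted squares gives the first claim. The second follows from (16), applied to $\rho$ and to $\partial\rho$ with $n=N$.

For the third, take an even Schwartz function $\Phi$ whose Fourier transform equals $1$ near $0$ and is supported in $[-\kappa,\kappa]$. Then $R(x)=\int\rho(x-y/N)\Phi(y)\,dy$ lies in $\mathcal P_{\kappa N}$. All moments of $\Phi$ of positive order vanish. Taylor's formula, Minkowski's inequality and (4) therefore give
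$$
\|\rho-R\|\le\|\rho-R\|_{w_N}\le CN^{-r}\|\partial^r\rho\|_{w_N}\int(1+|y|)^{r+C}|\Phi(y)|\,dy.\qquad∎
$$

**Lemma 10.** *Assume (A1) and (A2). There are $\kappa,c_1\in(0,1]$ such that, for every $N\ge1$ and every $Z\in\mathcal P_{\kappa N}$ with $p[Z]=0$,*
$$
\|e^{-e^NB}Z\|\le Ce^{-c_1N}\|Z\|.
$$

**Proof.** Let $n=\kappa N$. We may assume $n\ge1$, since otherwise $Z=0$. We have $Z=\mathcal M\phi$ for the polynomial $\phi=-\sum_{j\ge1}\lambda_j^{-1}\langle Z,Q_j\rangle Q_j'$, and $\|\phi\|_{C^1}\le Cn^C\|Z\|$.

Define the entire function
$$
\chi(\xi)=\sqrt{n/\pi}\int_{-1}^2e^{-n(\xi-y)^2}\,dy.
$$
On $[0,1]$, $\|1-\chi\|_{C^1}\le C\sqrt n\,e^{-n}$. Hence $\|Z-\Pi\mathcal M(\phi\chi)\|\le Ce^{-n/2}\|Z\|$.

In the strip $|\mathrm{Im}\,\xi|\le a'/2$,
$$
|\phi(\xi)|\le\big(C(1+|\xi|)\big)^n\|\phi\|_\infty,\qquad|\chi(\xi)|\le Ce^{Cn}e^{-n\,\mathrm{dist}(\mathrm{Re}\,\xi,\,[-1,2])^2}.
$$
By (A2) and Plancherel's theorem, $\phi\chi$ belongs to $\mathcal H$. Its norm is at most a constant times the sum of its $L^2$ norms on the two edges of the strip. Thus $\|\phi\chi\|_{\mathcal H}\le Ce^{C_3n}\|Z\|$, with $C_3$ independent of $\kappa$.

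Since $B=SS^*$, we have $\|e^{-TB}S\|\le T^{-1/2}$ for all $T>0$. Therefore
$$
\|e^{-e^NB}Z\|\le C\big(e^{-n/2}+e^{C_3n-N/2}\big)\|Z\|.
$$
Taking $\kappa=\min\{1,1/(4C_3)\}$ and $c_1=\min\{\kappa/2,1/4\}$ completes the proof. ∎
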